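# Optimality of iterate averaging on large consensus networks with nonlinear and one-bit links

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines a running time after which iterate averaging is statistically optimal for consensus with transportation control. Link outputs are bounded and conditionally independent. Their moments are analytic in the measured difference and their means are increasing, but the link rule may be discontinuous. For symmetric links, bounded degrees and bounded initial disagreement, the averaged iterate reaches its limiting covariance, to any fixed relative accuracy in every direction, once $n\ge C\lambda^{-1}\log^5(rn)$. Here $r$ is the number of nodes, $\lambda$ is the spectral gap, and $C$ does not depend on the network. The result extends to switching topologies whose averages over short windows are nearly constant. For one-bit comparisons under Gaussian or logistic noise, no centralized algorithm using the same sensors does better to first order. Asymmetric links obey the same bounds after small deterministic offsets are subtracted, and the convergence theorem fails on a path without them.

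**Keywords:** Stochastic approximation; Consensus; Iterate averaging; Quantized observation; Switching topology; Cramér–Rao bound

## 1 Introduction

This paper studies how long a large network must run a consensus algorithm before iterate averaging becomes optimal. In the transportation model of Yin, Wang, Sun, Casbeer, Holsapple and Kingston [1], each link takes a noisy reading of the difference between its endpoints and moves some quantity from one to the other. Following Ruppert [2] and Polyak and Juditsky [3], they run this recursion with large stepsizes and average the iterates. They find the limiting covariance on a fixed network, relate it to the Cramér–Rao bound, and propose switching topologies as the next problem.

Noisy consensus has an extensive literature. Convergence and rates were obtained in [4–6], nonlinear receivers were treated in [7], and efficient distributed estimators were constructed in [8]. The dependence on network size is well understood for linear recursions with additive noise [9–10]. For nonlinear recursions, finite-time analyses of averaging carry a bias term that depends on the dimension and the conditioning [11]. The closest such analysis on graphs is that of Olesker-Taylor and Zanetti [12] for Elo ratings, which also evolve by transfers along links. Their error bound contains the inverse square of the spectral gap.

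**Efficiency on large networks** With stepsize $\mu$, each link has a Taylor remainder of order $\mu$. The usual argument bounds these remainders in norm and then inverts the Laplacian. This forces $\mu$ to be polynomially small in the network parameters, and the running time grows accordingly. We show that the remainders cancel. Under the analyticity and monotonicity assumptions of Section 2, with symmetric links and bounded initial disagreement, a stepsize of order $\log^{-4}(rn)$ suffices on every graph of bounded degree. More precisely:

1) After a burn-in of order $\log(rn)/(\mu\lambda)$, all nodes stay within $C\sqrt\mu\log^{3/2}(rn)$ of the team average with high probability (Theorem 1).

2) The error matrix of the averaged iterate lies between $(1-C\delta)L^+/n$ and $(1+C\delta)L^+/n$, where $L$ is the mean weighted Laplacian and $\delta$ is a prescribed accuracy. Every linear statistic is asymptotically normal (Theorem 2). Markov switching is included.

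3) When the link rule retains the Fisher information of the sensor, this matches a lower bound for all centralized algorithms (Theorem 3).

4) Symmetry can be replaced by small deterministic offsets, but it cannot simply be dropped (Theorem 4).

Up to logarithms, the running time is the relaxation time $1/\lambda$ of the noiseless linear recursion. A basic case is load balancing in which each link makes one noisy comparison and moves one indivisible token. No reversibility or formula for the invariant law is needed. To our knowledge, these conclusions are new even for that algorithm on a path.

The proof replaces the link outputs by complex random variables that have the same moments and depend smoothly on the state. Complex representations of this kind are used in physics [13–14], where uncontrolled boundary terms are a known obstacle. Here a conjugation symmetry controls them. We also use Lindeberg replacement [15], a case of Weissler's two-point inequality [16], and the combination of variance and energy inequalities familiar from stochastic homogenization [17]. The role of symmetry has a precedent in robust regression with many parameters [18–19].

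Section 2 describes the algorithm, constructs the complex recursion and proves convergence. Section 3 treats efficiency and the two converse results. Section 4 gives examples, and Section 5 lists what remains open.

## 2 Algorithms

### 2.1 Networked observation and control

There are $r\ge2$ nodes, with state $x_k\in\mathbb R^r$ at time $k$. Each pair of nodes carries at most one link. For a link $e=(i,i')$, let $h_e$ be the vector with $h_e'x=x^i-x^{i'}$. A deterministic set $\mathcal E_k$ of links is active at time $k$.

Each active link produces a real output $Y_{k,e}$. Given the past, the outputs at time $k$ are independent, and $Y_{k,e}$ has law $P_{e,z}$ with $z=h_e'x_k$. A typical case is $Y=\psi(z+\xi)$, with sensor noise $\xi$ and a quantizer $\psi$. Write
$$m_{e,q}(z)=\int y^q\,P_{e,z}(dy),\qquad m_e=m_{e,1}.$$
Fix $K\ge1$. The first three assumptions below are in force throughout.

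**A1)** $|Y_{k,e}|\le K$. For each $q\ge1$, the function $m_{e,q}$ extends holomorphically from $[-4,4]$ to $\mathcal U=\{z\in\mathbb C:\operatorname{dist}(z,[-4,4])<1/K\}$, and $|m_{e,q}|\le K^q$ there.

**A2)** $m_e(0)=0$, $m_e'\ge1/K$ on $[-4,4]$, and $m_e'(0)=m_{e,2}(0)=:a_e$.

The interval $[-4,4]$ fixes the unit of the state. The last equality fixes the link gain, and is obtained by multiplying $Y$ by a constant. Put $L_k=\sum_{e\in\mathcal E_k}a_eh_eh_e'$, and divide time into consecutive windows of $B$ steps.

**A3)** In each window $\mathcal W$, every node takes part in at most $D$ link activations, and
$$(1-\delta)L\preceq\frac1B\sum_{k\in\mathcal W}L_k\preceq(1+\delta)L.$$
Here $0<\delta\le1/2$, and $L$ is the Laplacian of a connected weighted graph. Its second smallest eigenvalue is $\lambda$ and its pseudoinverse is $L^+$.

The last assumption is used only where stated.

**A4)** If $Y$ has law $P_{e,z}$, then $-Y$ has law $P_{e,-z}$.

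### 2.2 The two-stage algorithm

For a horizon $n$, a burn-in $n_0$ and $n_1=n-n_0$, let
$$x_{k+1}=x_k-\mu\sum_{e\in\mathcal E_k}h_e(Y_{k,e}-b_{k,e}),\qquad \bar x=\frac1{n_1}\sum_{k=n_0}^{n-1}x_k. \tag{1}$$
The deterministic offsets $b_{k,e}$ are defined in (9). They do not depend on $x_0$, and **they are all zero under A4)**. The average $\beta=\mathbb 1'x_k/r$ is conserved, and each node computes its own coordinate of $\bar x$.

Put $\Lambda=rn$ and $\ell=\log\Lambda$. We take $n_0$ and $n$ to be multiples of $B$, and require
$$\mu\le c_*\min\Big\{\frac\delta D,\frac{\delta^2}{\ell^4}\Big\},\qquad \frac{\ell}{c_*\mu\lambda}\le n_0\le\delta^2n,\qquad |x_0-\beta\mathbb 1|_\infty\le\frac12. \tag{2}$$
Unless stated otherwise, all constants $c,C,C_0,C_1,C_2,c_*$ depend only on $K$. The small constant $c_*$ is chosen last. Since $\|L\|\le Cr$, condition (2) gives
$$\mu\lambda n\ge\delta^{-2},\qquad \delta^2\ge\mu\ge c/\Lambda. \tag{3}$$
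In particular, $\Lambda$ exceeds any given constant when $c_*$ is small.

In the proofs we take $\beta=0$. We number the activations $(k,e)$ before time $n$ as $j=1,\dots,N$ in order of time, so $N\le\Lambda^2$. We write $k(j)$, $h_j$, $a_j$, $m_j$ accordingly, and put $z_j=h_j'x_{k(j)}$. The norm $|\cdot|$ is Euclidean, and $|d|_L^2=d^*Ld$.

**Idea of the proof** A small change in $z_j$ can flip a quantized output, so (1) cannot be differentiated along its paths. We build a complex recursion that can, and prove concentration for it. We then show that it gives almost the same expectations as (1) to holomorphic test functions.

We start with deterministic estimates. Call a real-linear map $A:\mathbb C\to\mathbb C$ *admissible* if
$$\operatorname{Re}(\bar w\,Aw)\ge|w|^2/(2K),\qquad |Aw|\le C_0|w|.$$
This class is convex. For large $C_0$ it contains multiplication by $1$ and by each $a_j$.

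**Lemma 1** Let the $A_j$ be admissible, and let $d_k\in\mathbb C^r$ satisfy
$$d_{k+1}=d_k-\mu\sum_{j:k(j)=k}h_j(A_jw_j+\phi_j),\qquad w_j=h_j'd_{k(j)}. \tag{4}$$

i) If $d_0=0$, then $\max_k|d_k|^2\le C\mu|\phi|^2$ and $|w|\le C|\phi|$. If also $\phi$ has only one nonzero entry, then $\max_k|d_k|\le2\mu|\phi|$ and $|w|^2\le C\mu|\phi|^2$.

ii) Let $d$ be the first state in a window $\mathcal W$, and let $S_{\mathcal W}=\sum_{k(j)\in\mathcal W}(|w_j|^2+|\phi_j|^2)$. Then
$$\sum_{k\in\mathcal W}\big(|d_k-d|_{L_k}^2+|d_k-d|_L^2\big)\le C(\mu D)^2S_{\mathcal W},\qquad B|d|_L^2\le CS_{\mathcal W}.$$

iii) If $\phi=0$ and $\mathbb 1'd_0=0$, then $|d_k|\le e^{-c\mu\lambda n_0}|d_0|$ for $k\ge n_0$.

**Proof** At any one time, $|\sum h_jy_j|^2\le2D\sum|y_j|^2$. Expanding the square in (4) and using $\mu D\le c_*$ gives
$$|d_{k+1}|^2\le|d_k|^2-c\mu\sum_{k(j)=k}|w_j|^2+C\mu\sum_{k(j)=k}|\phi_j|^2. \tag{5}$$
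Summation proves the first claim in i). A single input $\phi_j$ leaves $d$ equal to zero until $d_{k(j)+1}=-\mu h_j\phi_j$. Summing (5) from that time proves the second claim.

For ii), put $\omega_i=\max_{k\in\mathcal W}|d_k^i-d^i|$. Node $i$ receives at most $D$ transfers, so $|\omega|^2\le C\mu^2DS_{\mathcal W}$. The weighted degrees in $\sum_{\mathcal W}L_k$ and in $BL$ are at most $CD$. The first sum in ii) is therefore at most $CD|\omega|^2$. Also,
$$B|d|_L^2\le2\sum_{k\in\mathcal W}|d|_{L_k}^2\le4\sum_{k\in\mathcal W}\big(|d_k|_{L_k}^2+|d_k-d|_{L_k}^2\big)\le CS_{\mathcal W}.$$
In case iii), this bound and (5) show that each window multiplies $|d|^2$ by at most $1-c\mu B\lambda$. ∎

### 2.3 A complex-valued recursion

Fix a link, and let $\tilde m_q(z)$ be the $q$th moment of $Y-z$. It is holomorphic on $\mathcal U$ and bounded by $K_1^q$, where $K_1=K+5$. The function $\Phi$ in the next proof is the one underlying Chebyshev's equal-weight quadrature.

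**Lemma 2** There is a function $\Psi(z,s)$, holomorphic for $z\in\mathcal U$ and $|s|>C$, such that $|\Psi(z,s)-s-\tilde m_1(z)|\le C/|s|$ and
$$\frac1{2\pi}\int_0^{2\pi}\Psi(z,Re^{\mathrm i\theta})^q\,d\theta=\tilde m_q(z)\qquad(q\ge0,\ R>C). \tag{6}$$
Moreover $\Psi(\bar z,\bar s)=\overline{\Psi(z,s)}$. Under A4), $\Psi(-z,-s)=-\Psi(z,s)$.

**Proof** For $|w|>2K_1$, define
$$\Phi_z(w)=w\exp\Big(-\sum_{q\ge1}\frac{\tilde m_q(z)}{qw^q}\Big).$$
Uniformly in $z$, we have $\Phi_z(w)=w-\tilde m_1(z)+O(|w|^{-1})$ and $\Phi_z'(w)=1+O(|w|^{-2})$. For large $|s|$, the map $w\mapsto s+w-\Phi_z(w)$ is thus a contraction of the disc $|w-s|\le2K_1$. Let $\Psi(z,s)$ be its fixed point. It is a uniform limit of holomorphic iterates and satisfies the stated estimate. The symmetries follow from uniqueness.

As $s$ traverses the circle $|s|=R$, the point $w=\Psi(z,s)$ winds once around the origin. Since $s=\Phi_z(w)$,
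$$\frac{ds}s=\sum_{q\ge0}\tilde m_q(z)w^{-q-1}\,dw.$$
Integrating powers of $w$ against this form gives (6). ∎

We next extend the representation to all arguments. Set
$$R=C_1\sqrt\ell,\qquad\tau=1/(C_1\ell).$$
Let $\chi$ be the convolution of $\max(-3,\min(z,3))$ with the centered Gaussian density of variance $1/(400\ell)$. It is odd and entire. On the real line, $|\chi|\le3$ and $0\le\chi'\le1$. Gaussian tail bounds give
$$|\chi(z)-z|\le\Lambda^{-200}\quad(-2\le z\le2),\qquad 1-\chi'(0)\le\Lambda^{-200}.$$
On the strip $|\operatorname{Im}z|\le2\tau$, the convolution formula gives $|\chi'|\le2$ and $|\chi''|\le C\sqrt\ell$.

On that strip define $G_j(z,\theta)=\Psi_j(\chi(z),Re^{\mathrm i\theta})$. Lemma 2 and Cauchy's estimates yield $|G_j|\le2R$, $|\partial_z^2G_j|\le C\sqrt\ell$ and
$$1+\partial_zG_j=(1-\chi')+\chi'\,m_j'(\chi)+O(1/R).$$
For real $z$, the main term is a convex combination of $1$ and a value of $m_j'$. Taking $C_1$ large, we obtain throughout the strip
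$$\operatorname{dist}\big(1+\partial_zG_j,\,[1/K,C]\big)\le\frac1{20K\sqrt\ell}. \tag{7}$$

Choose a smooth odd function $\kappa$ that equals the identity on $[-\tau,\tau]$ and satisfies $|\kappa|\le2\tau$, $0\le\kappa'\le1$ and $|\kappa''|\le C/\tau$. Put
$$z^\flat=\operatorname{Re}z+\mathrm i\kappa(\operatorname{Im}z),\qquad g_j(z,\theta)=z+G_j(z^\flat,\theta).$$
The real differential of $g_j$ in $z$ is
$$w\mapsto w+\partial_zG_j\cdot(\operatorname{Re}w+\mathrm i\kappa'\operatorname{Im}w).$$
By (7) it is admissible at every $z\in\mathbb C$, for a suitable $C_0$. The second real derivatives of $g_j$ are bounded by $C\ell$.

For any inputs $f\in\mathbb C^N$, define a path, affine in $f$, by
$$x_{k+1}=x_k-\mu\sum_{j:k(j)=k}h_j(z_j+f_j-b_j). \tag{8}$$
We generate the inputs in two ways.

- A *real step* takes $f_j=Y-z$ with $Y\sim P_{j,z}$. Here $z=z_j$ if $|z_j|\le2$, and $z=\chi(z_j)$ otherwise.
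- A *complex step* takes $f_j=G_j(z_j^\flat,\theta_j)$, where the $\theta_j$ are independent uniform angles.

The *real recursion* uses only real steps. It coincides with (1) as long as all $|z_j|\le2$. The *complex recursion* uses only complex steps.

Given angle vectors $\theta$ and $\theta'$, a superscript $(l)$ means that $\theta_l$ has been replaced by $\theta_l'$. We use two standard inequalities for a real function $X$ of the angles [20, Theorems 3.1 and 6.7]. First, $\operatorname{Var}X\le\frac12E\sum_l(X^{(l)}-X)^2$ when $\theta'$ is an independent copy. Second, if this sum is at most $\sigma^2$ for all $\theta,\theta'$, then $P(|X-EX|>t)\le2e^{-t^2/(4\sigma^2)}$.

Put $\varepsilon=C_2\ell\sqrt\mu$ with $C_2$ large. By (2), $4\varepsilon\le\tau$.

**Lemma 3** Fix a real $x_0$ and real offsets. Freeze an initial segment of the inputs, possibly empty, at real values, and use complex steps afterwards. For all $\theta,\theta'$, the matrix $W_{jl}=z_j^{(l)}-z_j$, viewed as a map $\mathbb R^N\to\mathbb C^N$, has norm at most $CR$. Its rows and columns have squared norms at most $CR^2\mu$. Moreover, $Ex_k$ is real, $E|x_k^i-Ex_k^i|^2\le CR^2\mu$, and
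$$P\big(\max_k|x_k-Ex_k|_\infty>\varepsilon\big)\le\Lambda^{-200}.$$

**Proof** The difference $x^{(l)}-x$ solves (4) in two ways. At frozen steps we always take $A_j=1$.

First, take $A_j$ to be the average of the differential of $g_j$ on the segment from $z_j$ to $z_j^{(l)}$. There is then a single input, of size at most $4R$. Lemma 1 i) gives the column bound $\sum_j|W_{jl}|^2\le CR^2\mu$.

Second, take $A_j$ to be the differential at $z_j$, which is the same for every $l$. Denote the resulting inputs by $U_{jl}$. Since $W_{ll}=0$, Taylor's formula gives
$$|U_{ll}|\le4R,\qquad |U_{jl}|\le C\ell|W_{jl}|^2\quad(j\ne l).$$
Apply Lemma 1 i) to real linear combinations of these solutions. We obtain
$$\|W\|\le C\|U\|,\qquad\sum_l|(x_k^i)^{(l)}-x_k^i|^2\le C\mu\|U\|^2.$$
Thus the rows of $W$ have squared norms at most $C\mu\|U\|^2$.

By the Schur test, the norm of a matrix is at most the geometric mean of its largest absolute row sum and largest absolute column sum. Applied to the off-diagonal part of $U$, this gives
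$$\|U\|\le4R+C\ell\,\big(R^2\mu\cdot\mu\|U\|^2\big)^{1/2}\le4R+\tfrac12\|U\|.$$
Hence $\|U\|\le8R$, which proves the bounds on $W$. The variance and tail bounds follow from the two quoted inequalities, applied to real and imaginary parts, and a union bound. Finally, replacing $\theta$ by $-\theta$ conjugates the path, so $Ex_k$ is real. ∎

Let $x^0,z^0$ denote the complex recursion started at $0$. Define the offsets successively in time by
$$b_j=E\,g_j(z_j^0,\theta_j). \tag{9}$$
They are real by conjugation symmetry, and they make $Ex_k^0=0$. Under A4), shifting every angle by $\pi$ changes the sign of the path, so $b_j=0$ by induction.

Put
$$\rho_j(z)=E\,g_j(z,\theta_j)-a_jz=(1-a_j)z+\tilde m_{j,1}(\chi(z^\flat)).$$
Then $\rho_j(0)=0$. Its differential at $0$ has norm at most $C\Lambda^{-200}$, and its second derivatives are at most $C\ell$. Since $Ez_j^0=0$,
$$b_j=E\rho_j(z_j^0),\qquad|b_j|\le C\ell\,E|z_j^0|^2\le C\ell^2\mu. \tag{10}$$

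We now compare the two recursions. Let $\mathcal O$ be the open convex set of $f\in\mathbb C^N$ for which $|f|_\infty<4R$ and the path (8) satisfies $\max_k|\operatorname{Im}x_k|_\infty<2\varepsilon$.

**Lemma 4** Let $F$ be bounded and holomorphic on $\mathcal O$, and zero elsewhere. Its expectations under the real and complex recursions, started at the same real $x_0$, differ by at most $\Lambda^{-190}\sup|F|$.

**Proof** Assume $\sup|F|=1$. Compare two processes that use real steps before $j$ and complex steps after $j$, and differ only in the type of step $j$.

Fix the real inputs $f_1,\dots,f_{j-1}$. For $|t|<4R$, let $f(t)$ be the input sequence obtained by setting $f_j=t$ and continuing with the angles $\theta_{j+1},\dots,\theta_N$. By Lemma 3, the path for $t=0$ has all imaginary parts at most $\varepsilon$, except on a set of angles of probability $\Lambda^{-200}$. This holds for *every* real past.

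Fix angles outside that set. By Lemma 1 i), changing $f_j$ from $0$ to $t$ moves each state by at most $8\mu R<\varepsilon$. Hence $f(t)\in\mathcal O$ on the whole disc. All link differences then lie in $|\operatorname{Im}z|<\tau$, where $z^\flat=z$. It follows that $f(t)$ is holomorphic in $t$, and
$$F(f(t))=\sum_{q\ge0}c_qt^q,\qquad|c_q|\le(4R)^{-q}.$$

By (6), averaging over a complex step $j$ gives $\sum_qc_q\tilde m_q(\chi(z_j))$. A real step gives the same value if $|z_j|>2$, and gives $\sum_qc_q\tilde m_q(z_j)$ otherwise. By Cauchy's estimates, the difference is at most $C\Lambda^{-200}$. The exceptional angles contribute at most $2\Lambda^{-200}$. Summing over $j$ proves the lemma. ∎

### 2.4 Convergence

To handle the initial disagreement we need a substitute for the maximum principle.

**Lemma 5** In (4), let $\phi=0$, and let each $A_j$ be a complex number satisfying the distance bound in (7). Then $|d_k|_\infty\le1.2\,|d_0|_\infty$ for all $k$.

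**Proof** Let $p=2\lceil3\ell\rceil$. Consider the set of $\omega\in\mathbb C$ such that
$$|u+\omega w|^p+|u-\omega w|^p\le|u+w|^p+|u-w|^p\quad\text{for all }u,w\in\mathbb C. \tag{11}$$
It is convex and contains $1$. It also contains the disc $|\omega|\le p^{-1/2}$. Indeed, since $\binom p{2q}\le p^q\binom{p/2}q$, the left side is then at most
$$(|u|+|\omega w|)^p+(|u|-|\omega w|)^p\le2(|u|^2+|w|^2)^{p/2},$$
and the last expression is at most the right side by convexity.

Consequently (11) holds for $\omega=1-2\alpha$ whenever $0<\operatorname{Re}\alpha\le1/2$ and $|\operatorname{Im}\alpha|\le p^{-1/2}\operatorname{Re}\alpha$. By (2) and (7), this includes $\alpha=\mu DA_j$. A single-link update with stepsize $\mu D$ therefore does not increase the sum of $|d^i|^p$ over its two endpoints.

Each $d_{k+1}^i$ is an average of $D$ values. These are the results of the single-link updates at node $i$, padded with copies of $d_k^i$. By convexity, $|d_{k+1}|_p\le|d_k|_p$. Finally, $r^{1/p}\le e^{1/6}<1.2$. ∎

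**Theorem 1** Under A1)–A3) and (2), algorithm (1) satisfies
$$P\Big(\max_{n_0\le k\le n}|x_k-\beta\mathbb 1|_\infty>C\sqrt\mu\,\ell^{3/2}\Big)\le\Lambda^{-180}. \tag{12}$$
It also coincides with the real recursion up to time $n$, except with probability $\Lambda^{-180}$.

**Proof** Run the complex recursions from $x_0$ and from $0$ with the same angles. By Lemma 3, except with probability $2\Lambda^{-200}$, both have imaginary parts at most $\varepsilon$ and $\max_k|x_k^0|_\infty\le\varepsilon$.

On this event, $d_k=x_k-x_k^0$ solves (4) with $\phi=0$. Each $A_j$ is an average of $1+\partial_zG_j$ along a segment in the strip. Lemma 5 and Lemma 1 iii) give
$$|d_k|_\infty\le0.6\quad(k\ge0),\qquad|d_k|\le\Lambda^{-200}\quad(k\ge n_0). \tag{13}$$
Thus $|x_k|_\infty\le0.7$ for all $k$, and $|x_k|_\infty\le2\varepsilon$ for $k\ge n_0$.

Let $J_t$ be the indicator of $\{|y|\ge t\}$ convolved with the centered Gaussian density of variance $\varepsilon^2$. It is entire, and $|J_t(z)|\le e^2J_t(\operatorname{Re}z)$ for $|\operatorname{Im}z|\le2\varepsilon$. On the real line it is nonnegative, at least $1/2$ for $|y|\ge t$, and at most $2\Lambda^{-200}$ for $|y|\le t-20\varepsilon\sqrt\ell$.

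Apply Lemma 4 to $F=J_t(x_k^i)$. Use $t=1$ for all $k$, and $t=22\varepsilon\sqrt\ell$ for $k\ge n_0$. In each case the real recursion satisfies $P(|x_k^i|\ge t)\le C\Lambda^{-190}$. Now take a union bound. The choice $t=1$ gives $|z_j|\le2$ for all $j$, so the real recursion equals (1). The other choice gives (12). ∎

## 3 Asymptotic efficiency

By (5) with $A_j=1$, paths with inputs in $\mathcal O$ satisfy $|x_k|\le C\Lambda$. Paths of (1) satisfy $|x_k|_\infty\le C\Lambda$. The test functions used below are therefore bounded by $\Lambda^{20}$, as are their Lipschitz constants in the states and inputs. Each use of Lemma 4, of (13), or of the coupling in Theorem 1 thus changes an expectation by at most $\Lambda^{-100}$. The same holds for replacing $\chi(z)$ by $z$ on $[-2,2]$. We call these errors negligible; by (3) they are less than $\delta^2$.

The next lemma expresses the cancellation of the remainders across all links and all times.

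**Lemma 6** Start (1) at $x_0=0$, and put $\nu_j=m_j(z_j)-a_jz_j-b_j$. Then
$$E(t'\nu)^2\le C\delta^2|t|^2\qquad\text{for all }t\in\mathbb R^N.$$

**Proof** Let $|t|=1$ and $V=\sum_jt_j(\rho_j(z_j)-b_j)$. In the complex recursion, $EV=0$ by (10). Writing $D\rho_j$ for the real differential, we have
$$V^{(l)}-V=\sum_jt_j\,D\rho_j(z_j)W_{jl}+O\Big(\ell\sum_j|t_j||W_{jl}|^2\Big).$$
Lemma 3 and the Schur test give
$$\sum_l|V^{(l)}-V|^2\le CR^2\sum_jt_j^2\|D\rho_j(z_j)\|^2+C\ell^2R^4\mu^2.$$
Since $E\|D\rho_j(z_j)\|^2\le C\ell^2R^2\mu$, the variance inequality yields $E|V|^2\le C\ell^4\mu\le C\delta^2$.

The function $V^2$ is holomorphic on $\mathcal O$, so Lemma 4 transfers this bound to the real recursion. When all $|z_j|\le2$, $V$ differs negligibly from $t'\nu$. Theorem 1 completes the proof. ∎

**Theorem 2** Under A1)–A3) and (2), the averaged iterate in (1) satisfies
$$(1-C\delta)L^+\preceq n\,E\big[(\bar x-\beta\mathbb 1)(\bar x-\beta\mathbb 1)'\big]\preceq(1+C\delta)L^+, \tag{14}$$
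where $C$ depends only on $K$. Along any sequence of such systems with fixed $K$ and $\delta\to0$, and for any nonzero vectors $u\perp\mathbb 1$,
$$\frac{\sqrt n\,u'\bar x}{\sqrt{u'L^+u}}\longrightarrow N(0,1)\quad\text{in distribution}.$$
Under A4), no offsets are used.

**Proof** Normalize $u\perp\mathbb 1$ by $u'L^+u=1$, and put $v=L^+u$. Then $|v|_L=1$ and $|v|^2\le1/\lambda$. The variables $\eta_j=Y_j-m_j(z_j)$ are bounded martingale differences. With sums restricted to times $n_0\le k<n$, define
$$Z=\sqrt{n_1}\,u'\bar x,\qquad M=-\frac1{\sqrt{n_1}}\sum_j(h_j'v)\eta_j.$$
We first prove that
$$E(Z-M)^2\le C\delta^2. \tag{15}$$

Suppose $x_0=0$. Then $x$ solves (4) with $A_j=a_j$ and $\phi=\eta+\nu$. By Lemma 6,
$$E(t'\phi)^2\le C|t|^2\qquad(t\in\mathbb R^N). \tag{16}$$
Summing the recursion against $v$ gives
$$\sqrt{n_1}(Z-M)=\sum_kv'(L-L_k)x_k+\frac{v'(x_{n_0}-x_n)}\mu-\sum_j(h_j'v)\nu_j. \tag{17}$$
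By A3), $\sum_j(h_j'v)^2\le2Kn_1$. Lemma 6 bounds the second moment of the last term by $C\delta^2n$.

The first two terms are deterministic linear functionals of $\phi$, and we estimate their norms. By Lemma 1 i) and (3), the second term is at most
$$C|\phi|/\sqrt{\mu\lambda}\le C\delta\sqrt n\,|\phi|$$
in absolute value. For the first term, consider a window $\mathcal W$ with first state $x$, and write $x_k=x+(x_k-x)$. Assumption A3), Lemma 1 ii) and the Cauchy–Schwarz inequality give
$$\Big|\sum_{k\in\mathcal W}v'(L-L_k)x_k\Big|\le\delta B|x|_L+C\mu D\sqrt{BS_{\mathcal W}}\le C\delta\sqrt{BS_{\mathcal W}}.$$
By Lemma 1 i), $\sum_{\mathcal W}S_{\mathcal W}\le C|\phi|^2$. So the first term is also at most $C\delta\sqrt n\,|\phi|$. Both functionals have norm at most $C\delta\sqrt n$, and (16) proves (15) for $x_0=0$.

Now let $x_0$ be general. Define $Z$ and $M$ on $\mathcal O$ by the same formulas, with $\eta_j$ replaced by $f_j-\tilde m_{j,1}(\chi(z_j))$. Then $F=(Z-M)^2$ is holomorphic and involves only states and inputs from time $n_0$ on. By (13), its expectations under the complex recursions from $x_0$ and from $0$ differ negligibly. Apply Lemma 4 and Theorem 1 at both starting points. This proves (15) in general.

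Outside the event in (12), $|z_j|\le C\delta$ for $k(j)\ge n_0$. By A1) and A2), the conditional variance of $\eta_j$ is then $a_j(1+O(\delta))$. By A3), the conditional variances of the increments of $M$ sum to $1+O(\delta)$. On the exceptional event their sum is still bounded by $C$. Hence $EM^2=1+O(\delta)$, and (15) gives $EZ^2=1+O(\delta)$. Since $n_1/n=1+O(\delta^2)$ and $\bar x-\beta\mathbb 1\perp\mathbb 1$, this is (14).

Finally, $(h_j'v)^2\le2KB$ and $B\lambda\le CD$. By (2) and (3), the squared increments of $M$ are at most $CB/n\le C\delta^3$. The martingale central limit theorem gives $M\to N(0,1)$ as $\delta\to0$, and (15) gives the same limit for $Z$. ∎

### 3.1 Optimal convergence rates

Suppose $Y_{k,e}$ is computed from a sensor reading. Assume the readings are conditionally independent, with densities that are absolutely continuous in $z$ and have Fisher information $I_e(z)$.

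A *centralized algorithm* sees all readings and may choose arbitrary transfers from them. It outputs $\hat x=x_0+s$, where $s$ is a function of the readings up to time $n$. This class includes every rule that outputs the final state or an average of states.

**Theorem 3** Assume A1)–A3), (2), and $I_e(z)\le(1+\gamma)a_e$ for all $e$ and all real $z$, where $\gamma\ge0$. Every centralized algorithm satisfies, for each $u\perp\mathbb 1$,
$$\sup_{|x_0-\beta\mathbb 1|_\infty\le1/2}n\,E(u'\hat x)^2\ge(1-\gamma-C\delta)\,u'L^+u.$$
Thus (1) is minimax in every direction, up to a relative error $O(\gamma+\delta)$.

**Proof** Normalize $u$ and define $v$ as before. The quantity $u'\hat x$ is the error of $-u's$ as an estimate of $u'x_0$. Each $z_j$ equals $h_j'x_0$ plus a function of earlier readings. The score for $x_0$ in direction $v$ is therefore a sum of martingale differences, with variance at most $(1+\gamma)(1+\delta)n$.

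Give the coordinates of $x_0$ independent priors with density $4\cos^2(2\pi y)$ on $[-1/4,1/4]$. Each has Fisher information $16\pi^2$. The van Trees inequality [21] bounds the Bayes risk below by $(u'v)^2$ divided by the sum of the data and prior informations in direction $v$. Since $u'v=1$, the risk is at least
$$\big[(1+\gamma)(1+\delta)n+16\pi^2/\lambda\big]^{-1}.$$
By (3), $1/\lambda\le\delta^2n$, and the claim follows. ∎

### 3.2 The role of symmetry

The next result shows that the offsets, although small, are needed for asymmetric links.

**Theorem 4** Consider the path with links $(i,i+1)$, all active at every step. Let them share one law satisfying A1), A2) and $m''(0)\ne0$. Run (1) with zero offsets and $|x_0-\beta\mathbb 1|_\infty\le1/2$, where $\mu\le1$, $\mu n\ge r^2$ and $n_0\le n/2$. There is $c'>0$, depending only on the link law, such that for all sufficiently large $r$,
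$$P\Big(\max_{n_0\le k\le n}|x_k-\beta\mathbb 1|_\infty>c'\min(1,\mu r)\Big)>\Lambda^{-10}.$$

**Proof** Constants here may depend on the link law. Put $s=c'\min(1,\mu r)$. Suppose the event $\Omega$ that the maximum is at most $s$ has probability at least $1-\Lambda^{-10}$. All sums below are over times $n_0\le k<n$. Restricting their expectations to $\Omega$ changes them by $O(\Lambda^{-5})$, which is harmless for large $r$.

Expanding the square in (1) gives
$$E|x_n|^2\ge-2\mu E\sum_jz_jm(z_j)+2\mu^2E\sum_j\operatorname{Var}(Y_j\mid z_j).$$
On $\Omega$, the conditional variances are at least $1/(2K)$, and $|x_n|^2\le rs^2\le c'^2\mu^2n$. For small $c'$ it follows that $E[\sum_jz_j^2;\Omega]\ge c\mu nr$. For $|z|\le2s$, the function $m(z)-az$ has constant sign and magnitude at least $cz^2$. Therefore
$$\Big|E\sum_j(Y_j-az_j)\Big|\ge c\mu nr.$$

On the other hand, on $\Omega$ the differences telescope along the path, so $|\sum_jz_j|\le2ns$. Conservation bounds the net transfer across each link by $2rs$, so $|\sum_jY_j|\le2r^2s/\mu\le2ns$. Thus $c\mu r\le Cs$, which is false for small $c'$. ∎

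For such links without offsets, and under (2), the bound (12) can hold on long paths only if $\mu=O(\ell^3/r^2)$.

## 4 Examples

**Example 1 (Topologies)** For a fixed graph, take $B=1$ and let $D$ be the maximum degree. If the degrees are bounded, one can choose $\mu\asymp\delta^2/\ell^4$ and $n_0$ satisfying (2) as soon as
$$n\ge C\delta^{-4}\lambda^{-1}\log^5(rn).$$

Next let a fixed irreducible finite Markov chain, independent of the link noise, select among graphs of degree at most $\Delta$ whose union is connected. Let $L$ be the stationary mean Laplacian. Occupation frequencies of the chain concentrate exponentially. Hence A3) holds with $B=O(\delta^{-2}\ell)$ and $D=B\Delta$, except on a set of switching paths of probability $\Lambda^{-10}$. The constant in $B$ depends only on the chain.

Theorems 1–3 apply conditionally on every other switching path. For fixed $\delta$ and $\Delta$, the horizon is again $O(\ell^5/\lambda)$. This answers the switching question of [1] for the link models considered here.

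**Example 2 (One-bit comparisons)** Let $\xi$ have a positive, even, real-analytic density $p_\xi$ and distribution function $F_\xi$. The rule
$$Y=2p_\xi(0)\operatorname{sign}(z+\xi)$$
satisfies A1), A2) and A4), with $a=4p_\xi(0)^2$. The bit has Fisher information
$$I(z)=\frac{p_\xi(z)^2}{F_\xi(z)(1-F_\xi(z))},\qquad I(0)=a.$$
For logistic noise, $I=F_\xi(1-F_\xi)\le a$. For standard Gaussian noise, $I\le a$ follows from $(2F_\xi(z)-1)^2\le1-e^{-z^2}$. In both cases Theorem 3 holds with $\gamma=0$.

In load-balancing terms, each link moves one token toward the endpoint that appears lighter. Suppose the graph is fixed, the noise has scale $\sigma\ge C(D+\ell^4)$ tokens, and the initial loads are within $\sigma/2$ of their mean. Theorem 1 shows that, after a burn-in $n_0\le n/4$ of order $\sigma\ell/\lambda$, all loads stay within $O(\sqrt\sigma\,\ell^{3/2})$ tokens of the mean up to time $n$, with high probability.

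Under Gaussian noise, Theorems 1 and 2 also cover every bounded, odd, nondecreasing, nonconstant quantizer.

**Example 3 (General sensor noise)** Let the reading be $z+\xi$, where $\xi$ has finite Fisher information $I$. No moment condition is needed. Approximate the score $-p_\xi'/p_\xi$ in $L^2(p_\xi)$ by a centered function $\psi$ that is bounded and holomorphic in a strip. Gaussian smoothing of a compactly supported continuous approximation, followed by centering, provides one.

Then $Y=\psi(z+\xi)$ has analytic moments. After the gain is normalized, $a\ge I/(1+\gamma)$ for any prescribed $\gamma>0$. Its mean is increasing near $0$, so A1) and A2) hold after a change of units. Theorems 2 and 3 therefore apply to initial disagreements below a constant that depends on the noise and on $\gamma$, but not on the network.

If $p_\xi$ is even, $\psi$ can be taken odd and A4) holds. If instead both endpoints take independent readings with the same noise law, the net output
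$$\psi(z+\xi)-\psi(-z+\xi')$$
satisfies A4) however skewed the noise is.

## 5 Conclusions

For symmetric links with analytic moments and increasing mean, and on graphs of bounded degree, iterate averaging attains its limiting covariance within logarithmic factors of the relaxation time. This holds for discontinuous link rules and for switching that satisfies A3). For one-bit sensors with Gaussian or logistic noise, the simplest token rule matches the centralized optimum.

Several restrictions remain. The stepsize is constant and chosen for the horizon, and the powers of $\log(rn)$ have not been optimized. The offsets for asymmetric links require knowledge of the network and the link laws. The mixing noise and the dependence on absolute states allowed in [1] are not covered. Extending Lemma 4 to links with memory would be a natural next step.
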